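# ON THE REMAINDER OF THE CONICAL DEVELOPMENT OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Un théorème d'Azé relie le reste du développement conique d'une fonction convexe à la semi-continuité supérieure de son sous-différentiel. Nous l'étendons aux opérateurs monotones définis et bornés sur une boule, dont la valeur au centre est convexe et préfaiblement fermée. Pour chaque module du reste, nous calculons la meilleure majoration possible de l'excès de Hausdorff.

ABSTRACT. A theorem of Azé relates the remainder of the conical development of a convex function to the upper semicontinuity of its subdifferential. We extend it to monotone operators on normed spaces that are defined and bounded on a ball and have a weak* closed convex value at its center. For every modulus of the remainder we compute the best possible bound on the Hausdorff excess. This bound is already optimal in the Euclidean plane. At distance $t$ from the center, a quadratic remainder gives an excess $O(t)$ for a subdifferential. For a monotone operator it gives $O(t\log(1/t))$ when the value at the center is a singleton, and $O(t\log^2(1/t))$ in general. Neither order can be lowered.

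**1. Introduction.** Let $\varphi$ be a closed convex function on a normed space, with $\partial\varphi(x_0)$ nonempty and bounded. Continuing the work of C. Lemaréchal and C. Sagastizábal [11], D. Azé [2] established the equivalence of three properties: conical differentiability of $\varphi$ at $x_0$, Hausdorff upper semicontinuity of $\partial\varphi$ at $x_0$, and metric well-setness of $\varphi^*-\langle x_0,\cdot\rangle$. He also showed that if the remainder has modulus $\beta$, then at distance $t$ from $x_0$ the excess of $\partial\varphi(x)$ over $\partial\varphi(x_0)$ is at most the largest $p$ with $\beta^*(p)\le tp$. Other forms of these results are in [3], [8] and [17, Section 3.10], and the quadratic case is studied in [1] and [5]. Within the class of convex functions this bound is optimal (Example 1).

All these results use a potential. The continuity results for general monotone operators that we know of are of another kind: they hold at generic points [6], or rest on integral means in finite dimensions [9]. In the present paper we dispense with the potential. Let $T$ be monotone with nonempty values on $B(x_0,r)$, and let $S=T(x_0)$ be convex and weak* closed. Suppose that
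$$\langle h,y\rangle\le\sigma_S(h)+\beta(\|h\|)\quad\text{and}\quad d(y,S)\le\mu\qquad\text{for }\|h\|\le r,\ y\in T(x_0+h),$$
with $\beta$ nondecreasing. We prove that, for $\|h\|\le t\le r$,
$$e\big(T(x_0+h),S\big)\le\frac t4\left(\int_0^\mu\frac{dp}{\sqrt{\max\{tp,\beta^*(p)\}}}\right)^2,$$
and that for every $\beta$, $\mu$ and $t$ the right-hand side is the least valid bound. For bounded $S$, we deduce the three equivalences of [2], with a Fitzpatrick function in place of the conjugate. We also characterize the moduli $\beta$ that force $T$ to be upper Lipschitz. The lower estimates on the remainder in [2, Section 4] are not considered.

Section 2 contains the definitions and three lemmas. The upper estimates on the excess are proved in Section 3, and Section 4 shows that they are optimal.

**2. Notations and preliminary results.** Let $X$ be a real normed space and $Y=X^*$, with closed unit balls $B_X$ and $B_Y$. We write $B(x,r)$ for closed balls, $\sigma_S$ for the support function of $S\subset Y$, and $e(C,S)=\sup_{y\in C}d(y,S)$. If $S$ is nonempty, convex and weak* closed, so is $S+\varepsilon B_Y$, and separation gives
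$$d(y,S)=\sup\{\langle u,y\rangle-\sigma_S(u):u\in B_X,\ \sigma_S(u)<+\infty\}.\tag{1}$$

A radius $r>0$ is fixed. Let $N$ be the set of nondecreasing functions $\beta:[0,r]\to[0,+\infty]$ with $\beta(0)=0$, and let $\Psi$ consist of those for which $\beta(s)/s\to0$ as $s\downarrow0$. Let $\Phi$ be the set of nondecreasing functions $\alpha:\mathbb R_+\to[0,+\infty]$ vanishing exactly at $0$. For $\beta\in N$ and $p\ge0$ we put
$$\beta^*(p)=\sup_{0\le s\le r}\,(ps-\beta(s)).$$
This function is convex and Lipschitz, $0\le\beta^*(p)\le rp$, and $\beta^*\in\Phi$ when $\beta\in\Psi$.

**Definition 1.** A monotone operator $T:X\rightrightarrows Y$ is *admissible* at $x_0$ if $S=T(x_0)$ is nonempty, convex and weak* closed, and
$$T(x_0+h)\ne\emptyset\quad\text{whenever }\|h\|\le r\text{ and }\sigma_S(h)<+\infty.\tag{2}$$

For bounded $S$, condition (2) says that $T$ has nonempty values on $B(x_0,r)$. It also allows boundary points of the domain, such as the vertex of a closed convex cone for its normal cone operator. By [15], a maximal monotone operator on a Banach space is bounded near each interior point of its domain. At such a point it is therefore admissible and bounded on $B(x_0,r)$ for $r$ small.

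Monotonicity gives
$$\sigma_S(h)\le\langle h,y\rangle\quad\text{for all }y\in T(x_0+h).\tag{3}$$

**Definition 2.** For $T$ admissible at $x_0$ and $0\le t\le r$, set
$$\rho_T(t)=\sup\,\big(\langle h,y\rangle-\sigma_S(h)\big),\qquad\omega_T(t)=\sup\,d(y,S),$$
both suprema being taken over $\|h\|\le t$ and $y\in T(x_0+h)$. We say that $T$ is *conically differentiable* at $x_0$ if $\rho_T\in\Psi$. It is *Hausdorff upper semicontinuous* at $x_0$ if $\omega_T(t)\to0$, and *upper Lipschitz* at $x_0$ if $\omega_T(t)=O(t)$, as $t\downarrow0$.

**Definition 3.** For $y\in Y$, set
$$G_T(y)=\sup\{\langle h,y-z\rangle:\|h\|\le r,\ z\in T(x_0+h)\}.$$
We say that $G_T$ is *metrically well-set* if $G_T\ge\alpha(d(\cdot,S))$ for some $\alpha\in\Phi$.

The function $G_T$ vanishes on $S$. Up to a linear term, it is the section at $x_0$ of the Fitzpatrick function [7] of the restriction of $T$ to $B(x_0,r)$. Compare the restricted merit function of [13].

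**Definition 4.** For $\beta\in N$ and $0<\mu<+\infty$, let $\mathcal M(\beta,\mu)$ be the class of admissible operators, on arbitrary normed spaces, such that $\rho_T\le\beta$ and $\omega_T(r)\le\mu$. For $0<t\le r$ we set
$$\Omega(t)=\frac t4\left(\int_0^\mu\frac{dp}{\sqrt{\max\{tp,\beta^*(p)\}}}\right)^2,\qquad\Omega_1(t)=\int_0^\mu\frac{tp\,dp}{\max\{tp,\beta^*(p)\}},$$
and $\lambda(t)=\max\{p\in[0,\mu]:\beta^*(p)\le tp\}$.

Since $\beta^*(p)/p$ is nondecreasing,
$$\sqrt{\Omega(t)}=\sqrt{\lambda(t)}+\frac{\sqrt t}2\int_{\lambda(t)}^\mu\frac{dp}{\sqrt{\beta^*(p)}}.\tag{4}$$
The first term corresponds to the bound of [2]. The second will be the exact cost of having no potential.

**Example 1.** a) Suppose that $\beta^*(p)\le tp$. The function $\varphi(x)=p(|x|-t)_+$ on $\mathbb R$ satisfies $\varphi(x)\le\beta(|x|)$ for $|x|\le r$, $\partial\varphi(0)=\{0\}$ and $p\in\partial\varphi(t)$. So the bound of [2] is optimal for convex functions.

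b) Let $J$ be the rotation of the plane by $\pi/2$, and let $T=(\mu/r)J$. Then $\rho_T=0$ and $\omega_T(t)=\mu t/r$. So a bound for monotone operators must involve $\mu$.

Our first lemma says that monotonicity is preserved by a projective change of variables. Monotone maps are the expansive motions of rigidity theory [16], where projective invariance is classical (see [10]).

**Lemma 2.1.** *Let $u,v\in X$ and $l_u,l_v\in\mathbb R$. To $s>0$, $\theta\in[0,1]$ and $y\in Y$ associate*
$$h=s\big((1-\theta)v+\theta u\big),\qquad a=\langle v,y\rangle-l_v,\qquad b=\langle u,y\rangle-l_u,$$
$$\Gamma=(1-\theta)a+\theta b,\qquad A=(b-a)/s.$$
*Then $b=\Gamma+(1-\theta)sA$. For two triples $(s,\theta,y)$ and $(s',\theta',y')$, one has*
$$\frac{\langle h'-h,y'-y\rangle}{ss'}=\Big(\frac1s-\frac1{s'}\Big)(\Gamma'-\Gamma)+(\theta'-\theta)(A'-A).\tag{5}$$

*Proof.* The first identity is immediate. The constants $l_u,l_v$ cancel in the differences, so
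$$\langle h'-h,y'-y\rangle=s'\Gamma'+s\Gamma-s\big((1-\theta)a'+\theta b'\big)-s'\big((1-\theta')a+\theta'b\big).$$
The last two brackets equal $\Gamma'-(\theta'-\theta)s'A'$ and $\Gamma+(\theta'-\theta)sA$, which gives (5). $\square$

The next two lemmas are needed only in Section 4.

**Lemma 2.2.** *Let $m:[0,\mu]\to\mathbb R_+$ be convex, Lipschitz and vanish exactly at $0$. For $s>0$, let $P(s)$ be the length of the interval $\{p\in(0,\mu):m'(p)\le s\}$, where $m'$ is the right derivative. Set*
$$\gamma(s)=\int_0^s m(P(\tau))\frac{d\tau}{\tau^2},\qquad\zeta(s)=\int_s^\infty\sqrt{m(P(\tau))}\,\frac{d\tau}{\tau^2}.$$
*Then, with $P=P(s)$,*
$$\gamma(s)=P-\frac{m(P)}s=\max_{0\le p\le\mu}\Big(p-\frac{m(p)}s\Big),\tag{6}$$
$$\zeta(s)=\int_0^\mu\frac{m'(p)\,dp}{2\sqrt{m(p)}\max\{s,m'(p)\}}=\frac{\sqrt{m(P)}}s+\int_P^\mu\frac{dp}{2\sqrt{m(p)}}.\tag{7}$$
*Moreover,*
$$\big(\zeta(s)-\zeta(s')\big)^2\le\big(\gamma(s')-\gamma(s)\big)\Big(\frac1s-\frac1{s'}\Big)\quad\text{for all }s,s'>0,\tag{8}$$
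*and $\gamma(s)+s\zeta(s)^2$ is at most $\mu$ and tends to $0$ as $s\downarrow0$.*

*Proof.* We have $m'>0$ on $(0,\mu)$. The numbers $m(P(\tau))$ and $\sqrt{m(P(\tau))}$ are the integrals of $m'$ and $m'/(2\sqrt m)$ over $\{m'\le\tau\}$. Fubini's theorem gives $\gamma(s)=\int_0^\mu(1-m'(p)/s)_+\,dp$ and the first equality in (7). Both (6) and (7) follow, and also $\gamma(0+)=0$ and $\gamma(+\infty)=\mu$.

Inequality (8) is the Cauchy–Schwarz inequality for the measure $\tau^{-2}d\tau$. Letting $s'\to\infty$ in it yields $s\zeta(s)^2\le\mu-\gamma(s)$. Finally, for $s<s'$ it gives $\sqrt s\,\zeta(s)\le\sqrt{\gamma(s')}+\sqrt s\,\zeta(s')$. Let $s\downarrow0$ and then $s'\downarrow0$. $\square$

**Lemma 2.3.** *A monotone operator $T$ on $\mathbb R^2$ with closed graph, bounded range and nonempty convex values is maximal monotone.*

*Proof.* This is standard. Let $(x,y)$ be monotonically related to the graph, and let $u\in\mathbb R^2$. For $\tau>0$ and $y_\tau\in T(x+\tau u)$ we have $\langle u,y\rangle\le\langle u,y_\tau\rangle$. A cluster point of $y_\tau$ as $\tau\downarrow0$ lies in $T(x)$. Hence $\langle u,y\rangle\le\sigma_{T(x)}(u)$ for all $u$, so $y\in T(x)$. $\square$

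**3. Upper estimates on the excess.** In this section we prove the main estimate and derive from it the equivalences of [2] for monotone operators. We then treat two subclasses in which the excess is smaller. In the proofs we take $x_0=0$.

**Theorem 3.1.** *Let $\beta\in N$, $0<\mu<+\infty$ and $T\in\mathcal M(\beta,\mu)$. Then*
$$\omega_T(t)\le\Omega(t)\quad\text{for all }t\in(0,r].$$

*Proof.* Let $\|h\|\le t$, $y\in T(h)$, and let $u\in B_X$ satisfy $\sigma_S(u)<+\infty$. By (1) it suffices to prove
$$\langle u,y\rangle-\sigma_S(u)\le\Omega(t).\tag{9}$$
Put $v=h/t$. Then $v\in B_X$, and $\sigma_S(v)<+\infty$ by (3). We shall apply monotonicity along a chain of points in the cone generated by $v$ and $u$.

*Step 1: the parameters of the chain.* Let $F$ be a finite subset of
$$E=\{(s,c)\in\mathbb R^2:t<s\le r,\ c>\beta(s)\}.$$
Let $m_F(p)$ be the maximum of $tp$ and of the numbers $sp-c$ with $(s,c)\in F$. This function is convex and piecewise affine. It equals $tp$ near $0$, since every $c$ is positive. So there are
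$$0=p_0<p_1<\dots<p_{n+1}=\mu,\qquad t=s_0<s_1<\dots<s_n\le r,$$
such that $m_F(p)=s_kp-c_k$ on $[p_k,p_{k+1}]$, where $c_0=0$ and $(s_k,c_k)\in F$ for $k\ge1$. For $0\le k\le n$ set
$$\xi_k=1/s_k,\qquad\gamma_k=c_k/s_k,\qquad w_k=\sqrt{m_F(p_{k+1})}.$$
Set also $\xi_{n+1}=0$, $\gamma_{n+1}=\mu$ and $w_{-1}=0$. Then $0<w_0<\dots<w_n$.

Evaluating $m_F$ at $p_{k+1}$ gives $\gamma_k=p_{k+1}-w_k^2\xi_k$ and, for $k<n$, $\gamma_{k+1}=p_{k+1}-w_k^2\xi_{k+1}$. The latter holds for $k=n$ by definition. Thus
$$\gamma_{k+1}-\gamma_k=w_k^2(\xi_k-\xi_{k+1})\quad\text{for }0\le k\le n.\tag{10}$$
Integrating over each $[p_k,p_{k+1}]$ and summing by parts, we get
$$I:=\int_0^\mu\frac{dp}{2\sqrt{m_F(p)}}=\sum_{k=0}^n\xi_k(w_k-w_{k-1})=\sum_{k=0}^nw_k(\xi_k-\xi_{k+1}).\tag{11}$$
Define
$$q_k=\frac I{w_k},\qquad\theta_0=0,\qquad\theta_{k+1}=\theta_k+\frac{\xi_k-\xi_{k+1}}{q_k}\qquad(0\le k\le n).$$
The $q_k$ decrease and the $\theta_k$ increase. By (11) we have $\theta_{n+1}=1$ and $I\ge\xi_0w_0$, that is, $tq_0\ge1$.

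*Step 2: the chain.* For $0\le k\le n$ let $h_k=s_k((1-\theta_k)v+\theta_ku)$, so that $h_0=h$. We have $\|h_k\|\le s_k\le r$ and
$$\sigma_S(h_k)\le s_k\big((1-\theta_k)\sigma_S(v)+\theta_k\sigma_S(u)\big)<+\infty.\tag{12}$$
By (2) we can choose $y_k\in T(h_k)$, with $y_0=y$. Let $b_k,\Gamma_k,A_k$ be associated with $(s_k,\theta_k,y_k)$ as in Lemma 2.1, for $l_u=\sigma_S(u)$ and $l_v=\sigma_S(v)$. By (3), $\Gamma_0\ge0$. By (12), for $1\le k\le n$,
$$s_k\Gamma_k\le\langle h_k,y_k\rangle-\sigma_S(h_k)\le\beta(s_k)<c_k,$$
so $\Gamma_k\le\gamma_k$.

Monotonicity and (5) yield
$$A_k-A_{k+1}\le q_k(\Gamma_{k+1}-\Gamma_k)\quad\text{for }0\le k<n.$$
For the last point we use $b_n\le d(y_n,S)\le\mu$. Since $(1-\theta_n)s_n=1/q_n$, we have $b_n=\Gamma_n+A_n/q_n$, whence $A_n\le q_n(\mu-\Gamma_n)$. Adding these inequalities, and using $\gamma_0=0$, (10) and (11), we obtain
$$\begin{aligned}A_0&\le-q_0\Gamma_0+\sum_{k=1}^n(q_{k-1}-q_k)\Gamma_k+q_n\mu\\&\le-q_0\Gamma_0+\sum_{k=0}^nq_k(\gamma_{k+1}-\gamma_k)=-q_0\Gamma_0+I^2.\end{aligned}$$
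Therefore
$$\langle u,y\rangle-\sigma_S(u)=b_0=\Gamma_0+tA_0\le tI^2+(1-tq_0)\Gamma_0\le tI^2.\tag{13}$$

*Step 3: passage to the limit.* Let $F$ run through an increasing sequence of finite sets whose union is dense in $E$ (all empty if $E$ is empty). Since $ps-\beta(s)\le tp$ for $s\le t$, the functions $m_F(p)$ increase to $\max\{tp,\beta^*(p)\}$. The integrands in (11) are bounded by $1/(2\sqrt{tp})$. By dominated convergence $tI^2\to\Omega(t)$, so (13) gives (9). $\square$

**Theorem 3.2.** *Let $T$ be admissible at $x_0$, with $\omega_T(r)<+\infty$. Consider the following properties.*

*a) $T$ is conically differentiable at $x_0$.*

*b) $T$ is Hausdorff upper semicontinuous at $x_0$.*

*c) $G_T$ is metrically well-set.*

*Then a) and b) are equivalent and imply c). If $S$ is bounded, all three are equivalent.*

*Proof.* By (1), $\rho_T(t)\le t\,\omega_T(t)$, so b) implies a).

Assume a), and take $\beta=\rho_T$ and $\mu>\omega_T(r)$. Since $\beta^*\in\Phi$, dominated convergence gives
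$$\sqrt{\Omega(t)}=\int_0^\mu\frac{dp}{2\sqrt{\max\{p,\beta^*(p)/t\}}}\longrightarrow0\quad\text{as }t\downarrow0,$$
and b) follows from Theorem 3.1. Next, let $u\in B_X$ with $\sigma_S(u)<+\infty$, and let $s\in[0,r]$. Choosing $z\in T(su)$, we get
$$G_T(y)\ge s\big(\langle u,y\rangle-\sigma_S(u)\big)-\beta(s).$$
Hence $G_T\ge\beta^*(d(\cdot,S))$, which gives c).

Finally, let $S$ be bounded, so that $T(rB_X)$ has finite diameter $\Delta$. For $h,k\in rB_X$, $y\in T(h)$ and $z\in T(k)$, monotonicity gives $\langle k,y-z\rangle\le\langle h,y-z\rangle\le\Delta\|h\|$. Under c) it follows that
$$\alpha(d(y,S))\le G_T(y)\le\Delta\|h\|,\tag{14}$$
which implies b). $\square$

Let us check that this contains the equivalences of [2]. A convex function $\varphi$ that is conically differentiable at $x_0$, with $\partial\varphi(x_0)$ bounded, is bounded above near $x_0$ and hence Lipschitz there. So let $\varphi$ be Lipschitz near $x_0$, let $T=\partial\varphi$, and take $r$ small. With $R(h)=\varphi(x_0+h)-\varphi(x_0)-\sigma_S(h)\ge0$, we have
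$$R(h)\le\langle h,y\rangle-\sigma_S(h)\le R(2h)-R(h)\quad\text{for }y\in T(x_0+h).$$
Thus a) is the conical differentiability of $\varphi$. Moreover, the function $g=\varphi^*-\langle x_0,\cdot\rangle+\varphi(x_0)$ satisfies $g\ge G_T$, and $g(y)\le\Delta\|h\|$ for $y\in T(x_0+h)$. So c) implies that $g$ is metrically well-set, and this in turn implies b) as in (14).

The classical argument for subdifferentials uses only cycles of length three. We record what it gives.

**Proposition 3.3.** *If $T\in\mathcal M(\beta,\mu)$ is 3-cyclically monotone, then $\omega_T\le\lambda$ on $(0,r]$.*

*Proof.* Take $h,y,u$ as in the proof of Theorem 3.1. Let $t<s\le r$, $k=h+(s-t)u$ and $z\in T(k)$. For all $w\in S$ we have $\langle h,w\rangle+\langle k-h,y\rangle-\langle k,z\rangle\le0$. Hence
$$\sigma_S(h)+(s-t)\langle u,y\rangle\le\sigma_S(k)+\beta(s)\le\sigma_S(h)+(s-t)\sigma_S(u)+\beta(s).$$
With $d=d(y,S)$, we get $(s-t)d\le\beta(s)$ for all $s\in[0,r]$. This means that $\beta^*(d)\le td$. $\square$

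When $S$ is a singleton, the estimate lies between the two previous ones up to a constant. The iteration below is the one behind Marchaud's inequality [12]. The single logarithm it produces is familiar from quasiconformal vector fields [14].

**Proposition 3.4.** *If $T\in\mathcal M(\beta,\mu)$ and $S$ is a singleton, then $\omega_T\le6\,\Omega_1$ on $(0,r]$.*

*Proof.* We may assume that $S=\{0\}$. Put $g(s)=\rho_T(s)/s$ and $\omega(s)=\omega_T(s)$ for $0<s\le r$, and $g(s)=\omega(s)=\mu$ for $s>r$. Monotonicity along rays gives $\rho_T(\tau s)\le\tau\rho_T(s)$ for $0<\tau<1$. So $g$ is nondecreasing, and $g\le\omega\le\mu$.

Let $2t\le r$, $\|h\|\le t$, $\|k\|\le2t$, $y\in T(h)$ and $z\in T(k)$. Then
$$\langle k,y\rangle\le\langle h,y\rangle+\langle k,z\rangle-\langle h,z\rangle\le3t\,g(2t)+t\,\omega(2t).$$
Hence $\omega(t)\le\frac32g(2t)+\frac12\omega(2t)$, and this is trivially true when $2t>r$. By iteration,
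$$\omega(t)\le3\sum_{j\ge1}2^{-j}g(2^jt)\le6t\int_t^\infty g(s)\frac{ds}{s^2}.$$
Suppose that $g(s)>p>0$. Then $\beta(s')>ps'$ for $s\le s'\le r$, so $\beta^*(p)\le ps$. Writing $g(s)$ as the length of $\{p\in(0,\mu):p<g(s)\}$, we conclude that
$$t\int_t^\infty g(s)\frac{ds}{s^2}\le\int_0^\mu\frac{t\,dp}{\max\{t,\beta^*(p)/p\}}=\Omega_1(t).\qquad\square$$

**4. Lower estimates on the excess.** In this section we show that Theorem 3.1 is exact and that Proposition 3.4 is optimal up to a constant. All the operators act on the Euclidean plane, with $x_0=0$. The extremal ones have a tangential component that grows along a half-turn and then drops abruptly. The drop is compatible with monotonicity because $T(0)$ is a segment.

**Proposition 4.1.** *Let $\gamma$ and $\zeta$ be as in Lemma 2.2, and let $\eta\in(0,1)$. There is a maximal monotone operator $T$ on $\mathbb R^2$, with full domain and bounded range, such that $S=T(0)$ is a segment and, for all $s>0$,*
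$$\langle x,y\rangle-\sigma_S(x)=s\gamma(s)\quad\text{whenever }|x|=s\text{ and }y\in T(x),\tag{15}$$
$$(1-\eta)\big(\gamma(s)+s\zeta(s)^2\big)\le\sup_{|x|=s}e(T(x),S)\le\gamma(s)+s\zeta(s)^2.\tag{16}$$

*Proof.* Let $\varepsilon\in(0,1)$, $L=\mu/\varepsilon$, $e_\theta=(\cos\theta,\sin\theta)$ and $j=(0,1)$. On the closed lower half-plane put $V_-(se_\theta)=\gamma(s)e_\theta$. On the closed upper half-plane, where $0\le\theta\le\pi$, put $V_+=W+Lj$, with
$$W(se_\theta)=\gamma(s)e_\theta+sA(s,\theta)Je_\theta,\qquad A(s,\theta)=\frac{\zeta(s)^2}{\pi+\varepsilon-\theta}.$$
With $V_-(0)=W(0)=0$, these maps are continuous and bounded by Lemma 2.2. Since $sA\le L$, the difference $V_+-V_-$ is a nonnegative multiple of $j$ on the horizontal axis.

Let $T=V_\pm$ on the open half-planes, and $T(x)=[V_-(x),V_+(x)]$ on the axis. Then $S=[0,Lj]$ and $\sigma_S(x)=L(x_2)_+$, so (15) holds.

*Monotonicity.* The map $V_-$ is the gradient of the convex function $x\mapsto\int_0^{|x|}\gamma$. For $W$, take $x=se_\theta$ and $x'=s'e_{\theta'}$ with $\delta=\theta'-\theta\in[0,\pi]$. Using primes for values at $x'$, we have
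$$\begin{aligned}\langle x'-x,W'-W\rangle={}&(s'-s)(\gamma'-\gamma)+(1-\cos\delta)(s\gamma'+s'\gamma)\\&+ss'\sin\delta\,(A'-A).\end{aligned}$$
For $\delta>0$, the Cauchy–Schwarz inequality gives
$$A=\frac{\big(\zeta'+(\zeta-\zeta')\big)^2}{(\pi+\varepsilon-\theta')+\delta}\le A'+\frac{(\zeta-\zeta')^2}\delta.$$
So in all cases $\sin\delta\,(A'-A)\ge-(\zeta-\zeta')^2$, and (8) shows that $W$ is monotone. Pairs involving the origin are covered by continuity.

On the closed upper half-plane, the elements of $T(x)$ have the form $V_+(x)-\tau j$ with $\tau\ge0$ and $\tau x_2=0$. Hence $T$ is monotone there, and likewise on the closed lower half-plane. For two points on opposite sides of the axis, insert the point where their segment crosses it. Thus $T$ is monotone, and it is maximal by Lemma 2.3.

*The excess.* Clearly $d(V_-(x),S)\le\gamma(s)$. The second coordinate $W_2$ of $W(x)$ is at least $-L$. So $d(V_+(x),S)$ equals $|W|$ if $W_2\ge0$, and $|W_1|$ otherwise. In both cases
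$$d(V_+(x),S)=\max_{0\le\psi\le\pi}\langle e_\psi,W\rangle=\max_{0\le\psi\le\pi}\Big(\gamma(s)\cos(\psi-\theta)+s\zeta(s)^2\,\frac{\sin(\psi-\theta)}{\pi+\varepsilon-\theta}\Big).$$
Since $\sin(\psi-\theta)\le\pi-\theta$ and $d(\cdot,S)$ is convex, the upper bound in (16) follows. Taking $\psi=\pi$ and $\theta=\pi-\sqrt\varepsilon$ gives the lower bound
$$\gamma(s)\cos\sqrt\varepsilon+s\zeta(s)^2\,\frac{\sin\sqrt\varepsilon}{\sqrt\varepsilon+\varepsilon}.$$
This proves (16) for $\varepsilon$ small enough, independently of $s$. $\square$

**Theorem 4.2.** *Let $\beta\in N$ and $0<\mu<+\infty$. Let $\mathcal P$ be the set of maximal monotone operators on $\mathbb R^2$, with full domain and bounded range, that belong to $\mathcal M(\beta,\mu)$ and whose value at $0$ is a segment.*

*a) For every $t\in(0,r]$,*
$$\sup_{T\in\mathcal M(\beta,\mu)}\omega_T(t)=\sup_{T\in\mathcal P}\omega_T(t)=\Omega(t).$$

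*b) If $\beta\in\Psi$ and $\eta\in(0,1)$, there is a single $T\in\mathcal P$ with $\omega_T\ge\frac{1-\eta}2\,\Omega$ on $(0,r]$. If $\beta(s)=cs^2$ with $c>0$, this operator satisfies*
$$\liminf_{t\downarrow0}\frac{\omega_T(t)}{t\log^2(1/t)}\ge(1-\eta)c.$$

*Proof.* Let $m\ge\beta^*$ be as in Lemma 2.2. By (6), $s\gamma(s)\le\beta(s)$ for $s\le r$. Since also $\gamma(s)+s\zeta(s)^2\le\mu$, the operator of Proposition 4.1 belongs to $\mathcal P$.

a) Take $m(p)=\max\{tp,\beta^*(p)\}$. Then $m'\ge t$, so (7) gives $t\zeta(t)^2=\Omega(t)$. By (16), $\omega_T(t)\ge(1-\eta)\Omega(t)$, where $\eta$ is arbitrary. The reverse inequality is Theorem 3.1.

b) Take $m=\beta^*$. For $t\in(0,r]$ put
$$P=P(t),\qquad Q=\int_P^\mu\frac{dp}{2\sqrt{\beta^*(p)}}.$$
By (6) and (7), $\gamma(t)+t\zeta(t)^2\ge P+tQ^2$. Splitting the integral that defines $\Omega(t)$ at $P$ gives $\sqrt{\Omega(t)}\le\sqrt P+\sqrt t\,Q$. Hence $\Omega(t)\le2(P+tQ^2)$, and (16) proves the first claim.

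If $\beta(s)=cs^2$, then $\beta^*(p)=p^2/(4c)$ for $p\le2cr$. So $P(t)=2ct$ for small $t$, and $Q=\sqrt c\,\log(1/t)+O(1)$. This proves the second claim. $\square$

**Proposition 4.3.** *Let $\beta\in\Psi$ and $0<\mu<+\infty$. There is a continuous monotone map $T:\mathbb R^2\to\mathbb R^2$ in $\mathcal M(\beta,\mu)$ such that $\omega_T\ge\Omega_1/6$ on $(0,r]$.*

*Proof.* Let $U(x)=Jx$ for $|x|\le1$, and
$$U(x)=|x|^{-2}\big(\sqrt{|x|^2-1}\;x+Jx\big)\quad\text{for }|x|\ge1.$$
This map is continuous and $|U|\le1$. The vector $x+JU(x)$ equals $0$ in the first case and $\sqrt{|x|^2-1}\,U(x)$ in the second, so it is normal to the unit disc at $U(x)$. As $J$ is skew, $U$ is monotone. Moreover $\langle x,U(x)\rangle$ is at most $|x|$ and vanishes for $|x|\le1$, while
$$\langle x+Jx,U(x)\rangle\ge|x|\min\{1,|x|\}.$$
Set $\tau(p)=2\beta^*(p)/p>0$ and
$$T(x)=\frac12\int_0^\mu U\big(x/\tau(p)\big)\,dp.$$
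Then $T$ is continuous and monotone, $T(0)=0$ and $|T|\le\mu$.

Let $|x|=s\in(0,r]$. If $\tau(p)<s$, then $\beta(s)\ge ps-\beta^*(p)>ps/2$. So these $p$ form a set of measure at most $2\beta(s)/s$, and $\langle x,T(x)\rangle\le\beta(s)$. Finally,
$$\sqrt2\,s\,|T(x)|\ge\langle x+Jx,T(x)\rangle\ge\frac s2\int_0^\mu\min\Big\{1,\frac s{\tau(p)}\Big\}dp\ge\frac s4\,\Omega_1(s),$$
and $4\sqrt2<6$. $\square$

**Corollary 4.4.** *Let $\beta\in\Psi$ and $0<\mu<+\infty$.*

*a) Every $T\in\mathcal M(\beta,\mu)$ is upper Lipschitz at $x_0$ if and only if $\displaystyle\int_0^\mu\frac{dp}{\sqrt{\beta^*(p)}}<+\infty$.*

*b) Every $T\in\mathcal M(\beta,\mu)$ with $T(x_0)$ a singleton is upper Lipschitz at $x_0$ if and only if $\displaystyle\int_0^\mu\frac{p\,dp}{\beta^*(p)}<+\infty$.*

*Proof.* As $t\downarrow0$, the quantities $2\sqrt{\Omega(t)/t}$ and $\Omega_1(t)/t$ increase to these two integrals. Apply Theorems 3.1 and 4.2 b) for the first assertion, and Propositions 3.4 and 4.3 for the second. $\square$

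**Example 2.** a) Let $\beta(s)=cs^2$. For $4ct\le\mu\le2cr$,
$$\lambda(t)=4ct,\qquad\Omega_1(t)=4ct\Big(1+\log\frac\mu{4ct}\Big),\qquad\Omega(t)=ct\Big(2+\log\frac\mu{4ct}\Big)^2.$$
For every $\mu$ one has $\Omega_1(t)\sim4ct\log(1/t)$ and $\Omega(t)\sim ct\log^2(1/t)$ as $t\downarrow0$. In particular, the upper Lipschitz conclusion of [2, Corollary 3.2] fails for maximal monotone operators.

b) Let $\beta(s)=cs^{1+\nu}$ with $0<\nu<1$. For small $t$, $\lambda(t)=c(1+\nu)^{1+\nu}\nu^{-\nu}t^\nu$, and (4) gives $\Omega(t)\sim\lambda(t)/(1-\nu)^2$. The Hölder exponent of the convex case is thus preserved.

c) Let $r<1$ and $\beta(s)=s^2|\log s|^{-q}$ with $q\ge0$. Then $\beta^*(p)$ is of order $p^2|\log p|^q$ near $0$. The upper Lipschitz property is guaranteed for all $q\ge0$ under 3-cyclic monotonicity, exactly for $q>1$ when $T(x_0)$ is a singleton, and exactly for $q>2$ in general.

If $G_T$ grows quadratically and $S$ is bounded, (14) gives only $\omega_T(t)=O(\sqrt t)$. Our last example shows that this order is also optimal.

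**Example 3.** Let $r=2$ and $S=\{0\}\times[-1,0]$. Consider in $\mathbb R^2\times K$, where $K=[-2,2]^2$, the pairs
$$\big((\pm1,\delta),(\pm(\delta+\delta^2),-1)\big)\quad(0\le\delta\le1)\qquad\text{and}\qquad\big((0,\tau),(0,z)\big).$$
Here $(\tau,z)$ is $(-1,-1)$, or $(0,z)$ with $-1\le z\le0$, or $(t,2\sqrt t)$ with $0\le t\le1$. Each of the two families is monotone. For one pair from each family, the monotonicity product is $\delta^2-z\delta+\tau(1+z)$, which is nonnegative in all three cases.

By the Debrunner–Flor theorem [4], if $K$ is compact and convex, a monotone subset of $\mathbb R^2\times K$ can be enlarged within $\mathbb R^2\times K$ by a pair with any prescribed first component. So a maximal monotone subset of $\mathbb R^2\times K$ containing our pairs is the graph of an operator $T$ satisfying the hypotheses of Lemma 2.3. The listed pairs give
$$G_T(y)\ge\max\Big\{-1-y_2,\ \max_{0\le\delta\le1}\big(|y_1|+\delta y_2-\delta^2\big)\Big\}.$$
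With $d=d(y,S)$, one of $|y_1|$, $y_2$ and $-1-y_2$ is at least $d/2$. Hence $G_T(y)\ge\min\{d,4\}^2/16$. Since $G_T\le0$ on $T(0)$, we get $T(0)=S$. So $G_T$ grows quadratically near $S$, while $\omega_T(t)\ge2\sqrt t$ for $t\le1$.

**Résumé substantiel en français.** Soit $T$ un opérateur monotone d'un espace normé dans son dual, à valeurs non vides sur $B(x_0,r)$, tel que $S=T(x_0)$ soit convexe et préfaiblement fermé. On suppose que $\langle h,y\rangle\le\sigma_S(h)+\beta(\|h\|)$ et $d(y,S)\le\mu$ pour $\|h\|\le r$ et $y\in T(x_0+h)$, avec $\beta$ croissante. Alors, pour $\|h\|\le t\le r$,
$$e\big(T(x_0+h),S\big)\le\frac t4\left(\int_0^\mu\frac{dp}{\sqrt{\max\{tp,\beta^*(p)\}}}\right)^2.$$
Cette borne est optimale pour tous $\beta$, $\mu$ et $t$, déjà dans le plan euclidien. Lorsque $S$ est borné, on en déduit l'équivalence entre la différentiabilité conique de $T$, sa semi-continuité supérieure au sens de Hausdorff et la bonne position métrique d'une fonction de Fitzpatrick restreinte. Pour un reste quadratique, le pire excès est d'ordre $t\log^2(1/t)$ en général, et d'ordre $t\log(1/t)$ lorsque $S$ est un singleton.
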